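# Sharp Variance Bounds for Approximate Rao-Blackwellised Particle Filters

Claude

*Autonomous unpublished manuscript*

**Abstract:** The approximate Rao-Blackwellised particle filter attaches a local filter of $M$ particles to each of $N$ top-level particles. It is known to be consistent as $N\to\infty$ for each fixed $M$. We determine how its accuracy can depend on $M$ under multinomial resampling. Consistency holds uniformly in $M$. Whenever the standard particle filter has finite asymptotic variance, a central limit theorem also holds uniformly in $M$, and the fraction of the Rao-Blackwell variance reduction that is lost lies between $1/M$ and $1$ and tends to zero. Over any finite range of $M$, all values strictly between these bounds can occur simultaneously in a finite model with positive densities. In particular, adding a local particle can multiply the asymptotic variance by nearly $M$. Under strong mixing and bounded weight ratios in the locally filtered component alone, the lost fraction for filtering estimates is of order $1/M$ uniformly in time.

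**Keywords:** Asymptotic Variance; Central Limit Theorem; Nested Particle Filters; Optimal Filtering; Rao-Blackwellisation

## 1. INTRODUCTION

Consider a hidden Markov chain $\{(X_t,Z_t)\}_{t\ge1}$ on a product $\mathcal X\times\mathcal Z$ of standard Borel spaces. It has initial density $\mu$ and transition density $f$ with respect to a $\sigma$-finite product measure $dx\,dz$, and is observed through a likelihood $g$, so that

$$p(x_{1:n},z_{1:n},y_{1:n})=\mu(x_1,z_1)\prod_{t=2}^n f(x_t,z_t|x_{t-1},z_{t-1})\prod_{t=1}^n g(y_t|x_t,z_t).\tag{1}$$

The observations are fixed, with $0<p(y_{1:t})<\infty$ for every $t$. We write $\pi_t$ for the posterior law of the path $u_t=(x_{1:t},z_{1:t})$ given $y_{1:t}$, and wish to compute expectations $\pi_n(\varphi)$.

The standard particle filter (PF) simulates both components. The Rao-Blackwellised particle filter (RBPF) simulates $X$ and integrates out $Z$. For matching proposals their asymptotic variances satisfy $V^{\rm RB}\le V^{\rm PF}$ [Chopin, 2004, Theorem 3]. The integration is rarely tractable, and Chen et al. [2011] replaced it by local particle filters. Johansen et al. [2012] introduced a version of cost $\mathcal O(NM)$ per step, the approximate RBPF (ARBPF), and proved it consistent as $N\to\infty$ for each fixed local size $M$. That result does not say how much of the reduction $V^{\rm PF}-V^{\rm RB}$ is obtained for a given $M$.

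Several partial answers are available. For fixed $M$, a central limit theorem follows from general theory under moment conditions [Chopin, 2004, Del Moral, 2004, Douc and Moulines, 2008]. Ichard and Vergé [2015] give $L^p$ bounds for a bootstrap version with bounded weights, and time-uniform bounds under mixing conditions. When $X$ is absent, the algorithm is the island filter, whose fluctuations on the scale $(NM)^{-1/2}$ are described for large $M$ and bounded weights by Vergé et al. [2015] and Del Moral et al. [2016]. For a different nested algorithm, Naesseth et al. [2019] prove convergence of the asymptotic variance to its ideal value under uniform integrability and mixing assumptions. Rohrbach and Jack [2022] show that randomising the weights cannot decrease the asymptotic variance.

The closest comparisons of different inner sample sizes concern pseudo-marginal Markov chain Monte Carlo. Averaging more estimators never increases the asymptotic variance [Andrieu and Vihola, 2016], and averaging $M$ of them reduces it by at most about a factor $M$ [Sherlock et al., 2017]. As the latter authors point out, their argument does not cover particle filter estimators.

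Our main contribution is a description of the possible asymptotic variances $V^M$ of the ARBPF with multinomial resampling. Assuming only that $V^{\rm PF}<\infty$, Theorem 1 gives a central limit theorem which is uniform in $M$, with

$$\frac{V^{\rm PF}-V^{\rm RB}}{M}\ \le\ V^M-V^{\rm RB}\ \le\ V^{\rm PF}-V^{\rm RB},\qquad \lim_{M\to\infty}V^M=V^{\rm RB}.\tag{2}$$

Theorem 3 shows that, over any finite range of $M\ge2$, every sequence satisfying these inequalities strictly is attained by some model. Thus the analogue of the pseudo-marginal monotonicity theorem is false.

More can be said when the local look-ahead weights have bounded ratios. Theorem 2 then determines $V^M-V^{\rm RB}$ up to constants. For filtering estimates with a strongly mixing $Z$-component, it shows that the lower bound in (2) has the correct order uniformly in $n$.

We also allow the top-level proposal to depend on the local particles. The filter $\mathrm{PF}$ in (2) can therefore have any joint proposal, including the bootstrap proposal when $X$ is not itself Markov.

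## 2. ACCURACY OF APPROXIMATE RAO-BLACKWELLISED PARTICLE FILTERS

### 2.1 Standard and Rao-Blackwellised Particle Filters

Let $q_t$ be the kernel which extends a path $u_{t-1}$ by drawing $x_t$ from $q_t^x(\cdot|u_{t-1})$ and then $z_t$ from $q_t^z(\cdot|x_t,u_{t-1})$. These densities may depend on the observations. The incremental weight is

$$w_t(u_t)=\frac{f(x_t,z_t|x_{t-1},z_{t-1})\,g(y_t|x_t,z_t)}{q_t^x(x_t|u_{t-1})\,q_t^z(z_t|x_t,u_{t-1})\,p(y_t|y_{1:t-1})},\tag{3}$$

with $\mu$ in place of $f$ at $t=1$. As usual, the denominator must be positive wherever the numerator is. Where it vanishes, $w_t$ may take any nonnegative value. The constant $p(y_t|y_{1:t-1})$ cancels in every algorithm. With $\eta_1=q_1$ and $\eta_t=\pi_{t-1}q_t$, we have $\pi_t(h)=\eta_t(w_th)$.

Fix $n$ and $\varphi\in L^1(\pi_n)$, and define

$$h_n=w_n\{\varphi-\pi_n(\varphi)\},\quad h_t=w_t\,q_{t+1}h_{t+1},\quad \bar h_t=\eta_t(h_t|x_{1:t}),\quad k_t=h_t-\bar h_t.\tag{4}$$

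Each $h_t$ is integrable with $\eta_t(h_t)=0$; we set it to zero on the null set where it is undefined. The usual asymptotic variances of the two filters are

$$V^{\rm PF}=\sum_{t=1}^n\eta_t(h_t^2),\qquad V^{\rm RB}=\sum_{t=1}^n\eta_t(\bar h_t^2).\tag{5}$$

Here the RBPF uses the proposal obtained by averaging $q_t^x$ over $p(z_{1:t-1}|x_{1:t-1},y_{1:t-1})$. The second formula is the first applied on the marginal space. Indeed, $h_t\eta_t$ is the $u_t$-marginal of the signed measure $\{\varphi-\pi_n(\varphi)\}\pi_n$, and $\bar h_t$ is the corresponding density for its $x_{1:t}$-marginal.

### 2.2 Approximate Rao-Blackwellised Particle Filter

A *cloud* is a collection of $M$ paths with a common $x$-component. Algorithm 1 maintains $N$ clouds $S_t^i=(U_t^{i,1},\dots,U_t^{i,M})$.

---

**Algorithm 1** Approximate Rao-Blackwellised PF

At time $t=1$, independently for each $i$:

- Draw $X_1^i\sim q_1^x$, then $M$ independent values from $q_1^z(\cdot|X_1^i)$, to form $S_1^i$.

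At times $t\ge2$, independently for each $i$:

- Select cloud $l$ with probability proportional to $G_{t-1}^l=M^{-1}\sum_jw_{t-1}(U_{t-1}^{l,j})$. Call its paths $U^1,\dots,U^M$, with normalised weights $W^j\propto w_{t-1}(U^j)$.
- Draw $X_t^i\sim\sum_jW^jq_t^x(\cdot|U^j)$.
- Independently $M$ times, select $j$ with probability proportional to $W^jq_t^x(X_t^i|U^j)$, and extend $U^j$ by $X_t^i$ and a draw from $q_t^z(\cdot|X_t^i,U^j)$. These paths form $S_t^i$.

---

The estimate is

$$\pi_n^{N,M}(\varphi)=\frac{\sum_{i,j}w_n(U_n^{i,j})\,\varphi(U_n^{i,j})}{\sum_{i,j}w_n(U_n^{i,j})}.\tag{6}$$

A vector of zero weights is normalised to the uniform distribution, and (6) is zero if its denominator vanishes.

If $q_t^x$ does not involve $z_{1:t-1}$, this is exactly Algorithm 2 of Johansen et al. [2012] with multinomial resampling. The mixture proposal and the reweighting of local particles by the new $X_t$ are borrowed from Chen et al. [2011]; see also Ahmed et al. [2012]. For $M=1$ we recover the standard filter with proposal $q_t$.

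### 2.3 Uniform Validity and Variance Bounds

**Theorem 1.** *Let $\varphi\in L^1(\pi_n)$ and $\mathcal E^{N,M}=\pi_n^{N,M}(\varphi)-\pi_n(\varphi)$.*

*(a) For every $\varepsilon>0$, $\sup_M\mathbb P(|\mathcal E^{N,M}|>\varepsilon)\to0$ as $N\to\infty$.*

*(b) Suppose $V^{\rm PF}<\infty$. The numbers $V^M$ in (9) below satisfy $V^1=V^{\rm PF}$ and (2). The Lévy distance between the law of $\sqrt N\mathcal E^{N,M}$ and $\mathcal N(0,V^M)$ tends to zero as $N\to\infty$, uniformly in $M$.*

*(c) If $V^{\rm PF}=\infty$, then $\{\sqrt N\mathcal E^{N,M}\}_{N\ge1}$ is not tight for any fixed $M$.*

We first study a single cloud, then pass to $N$ clouds, and finally let $M$ grow.

**Preliminaries.** Taking $N=1$ defines a Markov chain of clouds $S_t=(U_t^1,\dots,U_t^M)$, with transition kernels $\mathsf K_t$. Let $m_t$ and $\nu_t$ be its unweighted and normalised weighted empirical measures. Put $G_t=m_t(w_t)$, so that $G_t\nu_t(h)=m_t(w_th)$. Let $L_t=G_1\cdots G_t$ and $L_0=1$.

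The joint probability of drawing $X_t\in dx$ and then selecting $j$ is $W^jq_t^x(x|U^j)\,dx$. Consequently

$$\mathbb E[m_t(h)\,|\,S_{1:t-1}]=\nu_{t-1}(q_th).\tag{7}$$

Write $\mathbb E_t[\,\cdot\,]=\mathbb E[L_{t-1}\,\cdot\,]$. Induction in (7) gives the familiar unbiasedness identity

$$\mathbb E_t[m_t(h)]=\eta_t(h).\tag{8}$$

In particular, $\mathbb E_t$ is expectation under a probability measure $\mathbb P_t$. We set

$$H_t=m_t(h_t),\qquad V^M=\sum_{t=1}^n\mathbb E_t[H_t^2].\tag{9}$$

**Variance Bounds.** Suppose $V^{\rm PF}<\infty$. The paths in a cloud share $x_{1:t}$, so $H_t=\bar h_t+m_t(k_t)$. By (8), the product of these two terms has expectation $\eta_t(\bar h_tk_t)=0$. Given $S_{1:t-1}$ and $X_t$, the paths $U_t^j$ are independent and identically distributed. Hence

$$\mathbb E_t[H_t^2]=\eta_t(\bar h_t^2)+\mathbb E_t[m_t(k_t)^2]=\eta_t(\bar h_t^2)+\frac{\eta_t(k_t^2)}M+\Big(1-\frac1M\Big)c_t^M,\tag{10}$$

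where $c_t^M=\mathbb E_t\big[\mathbb E[k_t(U_t^1)|S_{1:t-1},X_t]^2\big]$. Jensen's inequality gives $0\le c_t^M\le\eta_t(k_t^2)$. Since $\sum_t\eta_t(k_t^2)=V^{\rm PF}-V^{\rm RB}$, this proves $V^1=V^{\rm PF}$ and the inequalities in (2).

**Uniform Consistency.** Return to $N$ clouds, and let $\mathcal G_t$ be generated by them up to time $t$. For a function $F$ of a cloud, put

$$\Lambda_t=\prod_{s=1}^t\Big(\frac1N\sum_iG_s^i\Big),\qquad\Gamma_t(F)=\frac{\Lambda_{t-1}}N\sum_iF(S_t^i).$$

Given $\mathcal G_{t-1}$, the $S_t^i$ are independent and identically distributed, and

$$\mathbb E[\Gamma_t(F)|\mathcal G_{t-1}]=\Gamma_{t-1}(G_{t-1}\mathsf K_tF).\tag{11}$$

Thus $\mathbb E\Gamma_t(F)=\mathbb E_tF$, and $\mathbb E\Lambda_{t-1}=1$.

**Lemma 1.** *Let $h\in L^1(\eta_t)$ be nonnegative. Then $\mathbb E|\Gamma_t(F)-\mathbb E_tF|\to0$ as $N\to\infty$, uniformly over $M$ and over functions with $|F|\le m_t(h)$.*

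*Proof.* Let $F_c$ be $F$ clipped to $[-c,c]$. Convexity gives $|F-F_c|\le m_t((h-c)_+)$. By conditional independence, the $L^1$ distance from $\Gamma_t(F_c)$ to its conditional mean is at most $c\,\mathbb E\Lambda_{t-1}/\sqrt N$. Equations (8) and (11) therefore yield

$$\mathbb E|\Gamma_t(F)-\mathbb E_tF|\le2\eta_t((h-c)_+)+\frac c{\sqrt N}+\mathbb E|\Gamma_{t-1}(F')-\mathbb E_{t-1}F'|,$$

where $F'=G_{t-1}\mathsf K_tF_c$. The last term is absent when $t=1$. Otherwise $|F'|\le m_{t-1}(cw_{t-1})$, so it vanishes uniformly by induction. Let $N\to\infty$ and then $c\to\infty$. ∎

The estimate (6) equals $\Gamma_n(m_n(w_n\varphi))/\Gamma_n(m_n(w_n))$ when the denominator, which is $\Lambda_n$, is positive. This proves (a).

The lemma also gives $\Lambda_t\to1$. Taking conditional expectations in it and dividing by $\Lambda_{t-1}$, we obtain, for the same functions $F$,

$$\mathbb E[F(S_t^1)|\mathcal G_{t-1}]-\mathbb E_tF\to0\quad\text{in probability, uniformly in }M.\tag{12}$$

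**Central Limit Theorem.** We use the standard martingale decomposition [Del Moral, 2004]. By (4) and (7), $G_{t-1}\mathsf K_tH_t=H_{t-1}$. Hence $\Gamma_t(H_t)$ is a mean-zero martingale, and

$$\sqrt N\Lambda_n\mathcal E^{N,M}=\sqrt N\,\Gamma_n(H_n)=\sum_{t=1}^n\sum_{i=1}^N\frac{\Lambda_{t-1}}{\sqrt N}\Big\{H_t(S_t^i)-\mathbb E[H_t(S_t^1)|\mathcal G_{t-1}]\Big\}.\tag{13}$$

Terms with $\Lambda_{t-1}=0$ are read as zero.

Suppose $V^{\rm PF}<\infty$ and let $M=M_N$ be any sequence. Replacing $\Lambda_{t-1}$ by $\Lambda_{t-1}\wedge2$ changes the sum with probability tending to zero. Ordered lexicographically, the resulting terms are martingale differences. They are square integrable because $(\Lambda\wedge2)^2\le2\Lambda$.

Since $|H_t|\le m_t(|h_t|)$ and $H_t^2\le m_t(h_t^2)$, (12) shows that the centring terms tend to zero and that the sum of the conditional variances is $V^{M_N}+o_{\mathbb P}(1)$. Furthermore,

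$$H_t^2\,\mathbf 1\{H_t^2>2c\}\le2\,m_t((h_t^2-c)_+).$$

By (12), the conditional expectation of the right side tends to $2\eta_t((h_t^2-c)_+)$, which is arbitrarily small for large $c$. This verifies the conditional Lindeberg condition.

A square-integrable martingale difference array which satisfies that condition, and whose total conditional variance tends in probability to a constant $v$, has sums converging in law to $\mathcal N(0,v)$ [Hall and Heyde, 1980, Section 3.2]. The sequence $V^{M_N}$ is bounded, so every subsequence has a further subsequence to which this applies. As $M_N$ was arbitrary and $\Lambda_n\to1$, the uniform limit in (b) follows.

**Necessity.** Fix $M$, and let $t$ be the last index with $\eta_t(h_t^2)=\infty$. Conditional independence within the cloud gives $\mathbb E_t[H_t^2]\ge\eta_t(h_t^2)/M=\infty$. The contribution to (13) from later times is tight, by the truncation just used. The remainder is $\Lambda_{t-1}\Sigma_N$, where $\Sigma_N=N^{-1/2}\sum_iH_t(S_t^i)$.

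Let $H,H'$ be conditionally independent copies of $H_t(S_t^1)$. Since $1-\cos v\ge v^2/4$ for $|v|\le1$, for fixed $\xi\neq0$ and $c$ and all large $N$,

$$\big|\mathbb E[e^{\mathrm i\xi\Sigma_N}|\mathcal G_{t-1}]\big|^2\le\exp\Big(-\frac{\xi^2}4\,\mathbb E\big[(H-H')^2\mathbf 1\{|H|,|H'|\le c\}\,\big|\,\mathcal G_{t-1}\big]\Big).$$

Expanding the square and using (12), the expectation in the exponent converges to its value under $\mathbb P_t\otimes\mathbb P_t$. That value diverges as $c\to\infty$. The characteristic function of $\Sigma_N$ therefore tends to zero at every $\xi\ne0$, which excludes tightness. This proves (c).

**Large Local Filters.** Fix $t$ and $x=x_{1:t}$. For $s<t$ put

$$a_s(z_{1:s})=w_s(u_s)\,q_{s+1}^x(x_{s+1}|u_s).$$

Let $\mathbb P^x$ be the law of the ordinary $M$-particle filter with proposals $q_s^z$ and weights $a_s$, with $x$ held fixed. Its normalising constant is $\gamma(x)=\int\prod_{s<t}a_sq_s^z\,dz_{1:t-1}$.

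The $x$-marginal of $\eta_t$ has density $q_1^x(x_1)\gamma(x)$, and the same holds at earlier times. Thus $\gamma(x)$ and the intermediate normalising constants are finite and positive for $\eta_t$-almost every $x$.

In the single-cloud chain, $G_s$ times the conditional density of $X_{s+1}$ equals $m_s(a_s)$, and local selection is proportional to $a_s$. It follows that

$$\mathbb P_t=\int\eta_t(dx)\,\mathbb P_t^x,\qquad\frac{d\mathbb P_t^x}{d\mathbb P^x}=\frac1{\gamma(x)}\prod_{s<t}m_s(a_s).\tag{14}$$

The proof of Lemma 1 did not use the particular form (3) of the weights. It applies to the filter $\mathbb P^x$, viewed as $M$ clouds of size one. As $M\to\infty$, the density in (14) therefore tends to one in $L^1(\mathbb P^x)$, and $m_t(h)\to\eta_t(h|x)$ in probability for bounded $h$. Dominated convergence gives

$$\mathbb E_t\big[\{m_t(h)-\eta_t(h|x)\}^2\big]\to0.$$

By Jensen's inequality and (8), the linear map $h\mapsto m_t(h)-\eta_t(h|x)$ has norm at most one from $L^2(\eta_t)$ to $L^2(\mathbb P_t)$, for every $M$. The convergence thus extends to all $h\in L^2(\eta_t)$. Taking $h=h_t$ in (10) gives $V^M\to V^{\rm RB}$ and completes the proof of Theorem 1. ∎

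*Remark:* Theorem 1(b) has three practical consequences.

- Any choice $M_N\to\infty$, however slow, gives the limiting law of the ideal RBPF.
- We have $MV^M\ge V^{\rm PF}+(M-1)V^{\rm RB}$. At equal total particle number $NM$, the ARBPF never has smaller asymptotic variance than the PF with the same proposal. Any advantage must come from parallelism or from work shared within a cloud.
- Since $V^{\rm PF}/M\le V^M\le V^{\rm PF}$, the variance $V^M$ is bounded in $n$, for fixed $M$, exactly when $V^{\rm PF}$ is. This makes precise the comment of Johansen et al. [2012] that $M$ need not grow with time. Variance bounds for the bootstrap filter on non-compact spaces [Whiteley, 2013, Douc et al., 2014] carry over to every $M$.

### 2.4 Two-Sided Estimates Uniform in Time

For $t\le n$ and fixed $x=x_{1:t}$, define the look-ahead weights by $B_t=1$ and $B_s=a_s\,q_{s+1}^zB_{s+1}$ for $s<t$. We consider the following condition.

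**(A)** There is $\alpha\ge1$ such that $B_s(z_{1:s})\le\alpha B_s(z'_{1:s})$ for all $s<t\le n$, $\eta_t$-almost all $x$, and all $z_{1:s},z'_{1:s}$.

Bounds on look-ahead weights are also used for particle Gibbs samplers, where they give path-space estimates of order $n/M$ [Lindsten et al., 2015, Andrieu et al., 2018]. To obtain a finer estimate, we split the Rao-Blackwell reduction according to the age of the local variable responsible for it. Put

$$k_{s,t}=\eta_t(k_t|x_{1:t},z_{1:s}),\qquad b_{s,t}=\eta_t(k_{s,t}^2),\qquad D_\ell=\sum_{t=\ell}^n(b_{t-\ell+1,t}-b_{t-\ell,t}).$$

Here $b_{0,t}=0$ and $b_{s,t}$ is nondecreasing in $s$. Hence $D_\ell\ge0$ and $\sum_\ell D_\ell=V^{\rm PF}-V^{\rm RB}$. For $0\le\delta\le1$ let

$$\Psi(\delta)=\sum_{\ell=1}^nD_\ell\{1-(1-\delta)^\ell\}=\sum_{t=1}^n\sum_{s=1}^t\delta(1-\delta)^{t-s}b_{s,t},\tag{15}$$

where the second form follows by summation by parts.

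**Theorem 2.** *Suppose $V^{\rm PF}<\infty$ and (A) holds. For every $M$,*

$$\Psi\Big(\frac1{\alpha M}\Big)\le V^M-V^{\rm RB}\le\Psi\Big(1\wedge\frac\alpha M\Big).\tag{16}$$

*Consequently $V^{M'}\le V^M$ whenever $M'\ge\alpha^2M$, and*

$$\frac1{2\alpha}\sum_\ell D_\ell\Big(1\wedge\frac\ell M\Big)\le V^M-V^{\rm RB}\le\alpha\sum_\ell D_\ell\Big(1\wedge\frac\ell M\Big).$$

*Proof.* Fix $t$ and $x$, and let $\mathcal H_s=\sigma(S_{1:s})$. Under $\mathbb P^x$, given $\mathcal H_{s-1}$, the paths at time $s$ are independent with common law

$$\lambda(h)=m_{s-1}(a_{s-1}q_s^zh)/m_{s-1}(a_{s-1}),$$

where $\lambda=q_1^z$ if $s=1$.

For an integrable function $\psi$ of the time-$t$ path, let $\psi_s=\eta_t(\psi|x,z_{1:s})$. Then $B_s\psi_s=a_sq_{s+1}^z(B_{s+1}\psi_{s+1})$, so $m_s(B_s\psi_s)\prod_{r<s}m_r(a_r)$ is a $\mathbb P^x$-martingale. For $\psi=1$ it is $\gamma(x)$ times the density process in (14).

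Under $\mathbb P_t^x$, the conditional law of $S_s$ therefore has density $m_s(B_s)/\lambda(B_s)$ with respect to $\lambda^{\otimes M}$, and

$$\mathbb E_t^x[m_t(\psi)|\mathcal H_s]=\frac{m_s(B_s\psi_s)}{m_s(B_s)},\qquad\mathbb E_t^x[m_t(\psi)|\mathcal H_{s-1}]=\frac{\lambda(B_s\psi_s)}{\lambda(B_s)}.\tag{17}$$

Consider the martingale $A_s=\mathbb E_t^x[m_t(k_t)|\mathcal H_s]$, which starts at $A_0=0$. Put $v=k_{s,t}-A_{s-1}$. By (17), $\lambda(B_sv)=0$ and

$$\mathbb E_t^x[(A_s-A_{s-1})^2|\mathcal H_{s-1}]=\frac1{\lambda(B_s)}\int\frac{m_s(B_sv)^2}{m_s(B_s)}\,d\lambda^{\otimes M}.\tag{18}$$

Independence gives $\int m_s(B_sv)^2\,d\lambda^{\otimes M}=\lambda(B_s^2v^2)/M$. Condition (A) and $0<\gamma(x)<\infty$ give $\beta\le B_s\le\alpha\beta$ for some $0<\beta<\infty$. Also, $m_s(B_sv)^2\le m_s(B_s)\,m_s(B_sv^2)$. Thus (18) lies between $\delta_-Q$ and $\delta_+Q$, where

$$\delta_-=\frac1{\alpha M},\qquad\delta_+=1\wedge\frac\alpha M,\qquad Q=\frac{\lambda(B_sv^2)}{\lambda(B_s)}=\frac{\lambda(B_sk_{s,t}^2)}{\lambda(B_s)}-A_{s-1}^2.$$

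Now integrate, including over $x$, and set $e_s=\mathbb E_t[A_s^2]$. Applying (17) with $\psi=k_{s,t}^2$, followed by (8), gives $\mathbb E_tQ=b_{s,t}-e_{s-1}$. Hence

$$(1-\delta_-)e_{s-1}+\delta_-b_{s,t}\le e_s\le(1-\delta_+)e_{s-1}+\delta_+b_{s,t}.$$

Iterate from $e_0=0$ to $e_t=\mathbb E_t[m_t(k_t)^2]$ and sum over $t$. With (10) and (15), this gives (16). The remaining claims follow because $\Psi$ is nondecreasing and $\frac12(1\wedge\ell\delta)\le1-(1-\delta)^\ell\le1\wedge\ell\delta$. ∎

**Corollary 1.** *Suppose there are constants $\kappa,\omega\ge1$ and a function $\bar f$ such that:*

*(i) $\bar f(x',z'|x)\le f(x',z'|x,z)\le\kappa\bar f(x',z'|x)$ for all arguments;*

*(ii) for fixed $x_{1:t}$, each $w_t$ varies with $z_{1:t}$ by at most a factor $\omega$;*

*(iii) each $q_t^x$ depends on $z_{1:t-1}$ only through $z_{t-1}$, and varies with it by at most a factor $\kappa$.*

*Then (A) holds with $\alpha=\kappa\omega$. For all $n$, all $M$ and all $\varphi=\varphi(x_{1:n},z_n)$ with $V^{\rm PF}<\infty$,*

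$$\frac{V^{\rm PF}-V^{\rm RB}}M\le V^M-V^{\rm RB}\le\kappa(1+\kappa)\,\omega\,\frac{V^{\rm PF}-V^{\rm RB}}M.$$

Condition (iii) is automatic for the algorithm of Johansen et al. [2012], and follows from (i) for bootstrap proposals. No condition compares different values of $x$, so the RBPF itself need not be stable.

*Proof.* We have $B_{t-1}=w_{t-1}q_t^x$. For $s\le t-2$, (3) shows that $B_s$ is $w_s$ times an integral which depends on $z_{1:s}$ only through the factor $f(x_{s+1},z_{s+1}|x_s,z_s)$. This gives (A).

Backward induction in (4) shows that $q_t^zh_t$, and hence $k_{t-1,t}$, depends on the $z$-path only through $z_{t-1}$. Under $\eta_t(\cdot|x)$, the variables $z_{1:t-1}$ form a Markov chain. Its transition density at time $s$ is proportional to $f(x_s,z_s|x_{s-1},z_{s-1})$ times a function of $z_s$.

By (i), this transition has the form $P=\kappa^{-1}\rho+(1-\kappa^{-1})P'$, with $\rho$ a fixed law and $P'$ a Markov kernel. For a centred function $k$ of $z_s$,

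$$\operatorname{Var}(Pk)\le(1-\kappa^{-1})^2\,\mathbb E[P'(k^2)]\le(1-\kappa^{-1})\,\mathbb E[k^2].$$

Thus $b_{s-1,t}\le(1-\kappa^{-1})b_{s,t}$ for $s\le t-1$, and $\sum_sb_{s,t}\le(1+\kappa)b_{t,t}$. Equation (15) gives $\Psi(\delta)\le\delta(1+\kappa)(V^{\rm PF}-V^{\rm RB})$. The result follows from (16) and (2). ∎

## 3. EXTENSIONS AND VARIATIONS

### 3.1 Other Local Resampling Schemes

Uniform consistency, the uniform central limit theorem and the ordering $V^{\rm RB}\le V^M\le V^{\rm PF}$ need only (7) and the fact that a cloud has a common $x$-path. For the ordering, use the first equality in (10) and $m_t(k_t)^2\le m_t(k_t^2)$.

These conclusions therefore hold for any unbiased local resampling scheme, including systematic, stratified and residual resampling, provided top-level resampling remains multinomial. Our proofs of the other statements use local multinomial resampling.

### 3.2 Likelihood Estimates

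The variable $\Lambda_n$ is the ratio of the likelihood estimate to $p(y_{1:n})$, which is the relevant quantity for particle Markov chain Monte Carlo. Take $h_n=w_n$ in (4). Then $\Gamma_n(H_n)=\Lambda_n$ and $\eta_t(h_t)=1$.

The sum in (13) now equals $\sqrt N(\Lambda_n-1)$, and each centring term tends to one. The proofs of Theorem 1(b), Theorem 2 and Corollary 1 apply to this error once $n$ is subtracted from each variance in (5) and (9).

## 4. EXAMPLE

We now construct models showing that the inequalities in (2) cannot be strengthened, even by inequalities which relate several values of $M$.

**Theorem 3.** *Let $K\ge2$ and $v_1>v_\infty\ge0$, and suppose*

$$v_\infty+\frac{v_1-v_\infty}M<v_M<v_1,\qquad M=2,\dots,K.$$

*There is a model (1) with finite state and observation spaces and strictly positive $\mu,f,g$, together with observations $y_{1:n}$ and a function $\varphi(x_n,z_n)$, for which bootstrap proposals give*

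$$V^{\rm RB}=v_\infty,\qquad V^M=v_M\quad(M=1,\dots,K).$$

*In this model $q_t^x$ does not involve $z$, so the algorithm is that of Johansen et al. [2012].*

The test function will be supported on rare states of very small weight. A particle in such a state dominates its cloud essentially only when all its competitors are eliminated. The competitors use resampling to estimate their own number, and are then eliminated with a prescribed probability.

**The Model.** For $m=1,\dots,K-1$, define $r_m\in(0,1)$ by

$$\frac{v_{m+1}-v_\infty}{v_1-v_\infty}=\frac{1+mr_m}{m+1}.$$

Choose $\varrho>0$ so that $\Theta=\prod_m[r_m-\varrho,r_m+\varrho]$ lies in $(0,1)^{K-1}$. For $\theta\in\Theta$, let $\chi_\theta:[0,1]\to(0,1)$ interpolate linearly the values

$$\chi_\theta(1-2^{-m})=\theta_m^{1/m},$$

and be constant outside the extreme nodes. These functions are uniformly Lipschitz and uniformly bounded away from one.

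Take an integer $T\ge1$ and numbers $R\ge1$ and $0<\varepsilon\le1/2$. The $X_t$ are independent fair signs, independent of everything else. The space $\mathcal Z$ consists of two absorbing *marked* states $\pm1$ and the *unmarked* states $(c,b,d)\in\{0,\dots,T\}\times\{0,1\}^2$.

From an unmarked state with count $c$, the chain moves to $(c',b',d')$ as follows:

- $b'$ is a fair bit and $c'=\min(T,c+b')$;
- independently, $d'=0$ with probability $\chi_\theta(c/T)$.

Initially each marked state has probability $\varepsilon/2$. Otherwise $Z_1$ is drawn by this rule from $c=0$.

The likelihood is $1/(4R)$ times the weight in the following table. A fourth observation symbol takes the remaining probability.

| Observation | Unmarked state $(c,b,d)$ | Marked state |
|---|---|---|
| $y=1$ | $R^b$ | $\varepsilon$ |
| $y=2$ | $1$ if $d=1$; $\varepsilon^2$ if $d=0$ | $\varepsilon$ |
| $y=3$ | $1$ | $1$ |

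Set $n=T+2$ and $y_{1:n}=(1,\dots,1,2,3)$. Let $\sigma(z)=z$ on marked states and $\sigma(z)=0$ elsewhere; on a path, $\sigma$ is evaluated at the last state. For now take $\varphi=\sigma(z_n)$. Symmetry gives $\pi_n(\varphi)=0$, and independence of $X$ gives $V^{\rm RB}=0$.

**Reduction to the Last Step.** Let $\zeta_t$ be the normalising constant at time $t$ for the tabulated weights, with $\zeta_0=1$. For fixed $T$ and $R$, these constants are bounded above and away from zero uniformly in $\theta$ and $\varepsilon$. Direct calculation gives

$$h_t=\varepsilon^{n-t}\frac{\zeta_{t-1}}{\zeta_n}\,\sigma,\qquad\eta_t(\sigma^2)=\frac{\varepsilon^t}{\zeta_{t-1}},\qquad\eta_t(h_t^2)=\varepsilon^{2n-t}\frac{\zeta_{t-1}}{\zeta_n^2}.$$

The terms with $t<n$ contribute a fraction $\mathcal O(\varepsilon)$ of $V^1$, and bound the corresponding terms of $V^M$. Since $h_n=\sigma$ and $q_n\sigma=\sigma$, (10) yields

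$$\frac{V^M}{V^1}=\frac1M+\Big(1-\frac1M\Big)\frac{\mathbb E[L_{n-1}\nu_{n-1}(\sigma)^2]}{\pi_{n-1}(\sigma^2)}+\mathcal O(\varepsilon),\tag{19}$$

uniformly in $\theta$, for fixed $T$ and $R$.

We evaluate the ratio with the extended target identity of Andrieu et al. [2010], also used by Johansen et al. [2012]. Let $\mathbb E^{[u]}$ refer to the cloud whose first particle is pinned to the path $u$. The other $M-1$ particles, which we call *free*, are initialised, select among all $M$ parents and move as usual. For $F(u,S)$ symmetric in the coordinates of $S$,

$$\mathbb E\Big[L_t\int\nu_t(du)\,F(u,S_t)\Big]=\int\pi_t(du)\,\mathbb E^{[u]}[F(u,S_t)].$$

Indeed, exchangeability turns the left side into $\mathbb E[L_{t-1}w_t(U_t^1)F(U_t^1,S_t)]$. Given the past, the parent of $U_t^1$ has law $\nu_{t-1}$ independently of the other particles, and induction applies.

Take $t=n-1$ and $F=\sigma(u)\nu_{n-1}(\sigma)$. By sign symmetry, the ratio on the right of (19) equals $\mathbb E^+[\nu_{n-1}(\sigma)]$, where under $\mathbb E^+$ the pinned particle stays at $+1$.

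**Counting the Particles.** Let $m=M-1\le K-1$. We exclude three events:

- a free particle starts in a marked state;
- a free particle selects the pinned particle in one of the first $T$ selection steps;
- in one of these steps, a free particle selects a parent with $b=0$ although a parent with $b=1$ is available.

Their union has probability at most $(T+1)m\varepsilon+Tm^2/R$.

Outside this union, all parents selected at a given step have the same count. The count increases by one exactly when at least one of the $m$ fresh bits equals one. Generating all bits in advance, we may identify the count at time $T$ with a variable $C\sim\mathrm{Bin}(T,1-2^{-m})$.

At time $T+1=n-1$, all free particles have $d=0$ with conditional probability $\chi_\theta(C/T)^m$. In that case $\nu_{n-1}(\sigma)=\varepsilon/(\varepsilon+m\varepsilon^2)\ge1-m\varepsilon$. Otherwise $0\le\nu_{n-1}(\sigma)\le\varepsilon$. Since $\operatorname{Var}(C/T)\le1/(4T)$,

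$$\begin{aligned}\mathbb E^+[\nu_{n-1}(\sigma)]&=\mathbb E[\chi_\theta(C/T)^m]+\mathcal O(T\varepsilon+T/R)\\&=\theta_m+\mathcal O(T^{-1/2}+T\varepsilon+T/R),\end{aligned}\tag{20}$$

with constants depending only on $K$.

**Exact Attainment.** Define $\Phi_m(\theta)$ by $V^{m+1}/V^1=\{1+m\Phi_m(\theta)\}/(m+1)$. By (19) and (20), we can choose $T$, then $R$, then $\varepsilon$ so that $|\Phi_m(\theta)-\theta_m|\le\varrho/2$ for all $m$ and all $\theta\in\Theta$.

Next mix the initial law and the transition kernel of $Z$ with the uniform law on $\mathcal Z$, giving the latter weight $\tau>0$. All densities are now positive, and $V^{\rm RB}$ is still zero. The spaces are finite and $g>0$, so each $V^M$ is jointly continuous in $(\theta,\tau)$, including at $\tau=0$. For small $\tau$, therefore, $V^1>0$ and $|\Phi_m(\theta)-\theta_m|\le\varrho$ throughout $\Theta$.

The continuous map $\theta\mapsto r+\theta-\Phi(\theta)$ sends $\Theta$ into itself. Brouwer's theorem gives a fixed point, at which $\Phi(\theta)=r$.

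Finally, rescale $\sigma(z_n)$ so that its variance $V^1$ equals $v_1-v_\infty$, and add $\sqrt{v_\infty}\,x_n$ to the test function. Since $w_n=1$ and $X_n$ is a fresh fair sign, this adds $\sqrt{v_\infty}\,x_n$ to $h_n$ and $\bar h_n$. It changes no $k_t$ and no earlier $h_t$. By (10), every variance increases by $v_\infty$, which proves Theorem 3. ∎

*Remark:* By (2), $V^{M'}\le MV^M$ for all $M$ and $M'$. Theorem 3 shows that the factor $M$ is optimal whenever $M\ge2$ and $M'\ne M$. There are also models in which every even $M\le K$ nearly attains the lower bound in (2), while every odd $M\le K$ gives almost no improvement on the standard filter. These models depend on $K$ and have very large likelihood ratios. Theorem 2 limits such behaviour when the look-ahead weights vary moderately.
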